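# On the sharp safeguard thresholds of the modified conjugate-descent method for unconstrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified conjugate-descent (MCD) method of Fu, Cao, Cao and Du protects the denominator of Fletcher's formula by a factor $\mu_k=k^\ell+1$ with $\ell>1$. We determine how fast this factor has to grow. Let $\mu_k>1$ be any nondecreasing sequence, put $P_k=\prod_{j=2}^k(1-1/\mu_j)$, and use Wolfe steps with Armijo constant below $1/2$. Near every minimizer at which the Hessian is Hölder continuous, positive definite and not a multiple of the identity, the worst-case error is $\exp(-\Theta(P_1^2+\dots+P_k^2))$. For each function with such a minimizer, bounded level sets and a locally Lipschitz gradient, we obtain three exact thresholds. All limits are stationary if and only if $\sum P_k=\infty$. The method is globally convergent if and only if $\sum P_k^2=\infty$. Convergence to that minimizer is always linear if and only if $\sum 1/\mu_k<\infty$. We also show that, when $\sum P_k=\infty$, the $q$-variant cannot approach a nonzero nondegenerate minimizer at the rate $o(k^{-2})$.

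2020 *Mathematics Subject Classification.* Primary 90C30; Secondary 49M37, 65K05.

*Keywords.* Conjugate descent; Wolfe line search; Global convergence; Worst-case rate; $q$-gradient.

## 1. Introduction and preliminaries

Nonlinear conjugate gradient methods (CGMs) store only a few vectors, which makes them a standard tool for the problem $\min\{f(x)\mid x\in\mathbb R^n\}$. Here $f$ is continuously differentiable with gradient $g$. Writing $f_k=f(x_k)$ and $g_k=g(x_k)$, a CGM computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1}$$

The step length $\alpha_k>0$ is required to satisfy the standard Wolfe conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{2}$$

where $0<\delta<\sigma<1$. The strong Wolfe conditions require in addition that $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

These methods originate in the work of Hestenes and Stiefel [10] on linear systems. The Fletcher–Reeves (FR) formula [7] and Fletcher's conjugate-descent (CD) formula [6] are

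$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm CD}=\frac{\|g_k\|^2}{-g_{k-1}^Td_{k-1}}.$$

Global convergence of the FR method, meaning $\liminf\|g_k\|=0$, was proved by Zoutendijk [15] for exact line searches and by Al-Baali [1] for strong Wolfe steps with $\sigma<1/2$. In contrast, Dai and Yuan [3] constructed examples on which the CD method fails with strong Wolfe steps; see also [9].

One remedy is to enlarge the denominator. Drawing on work of Jiang and Jian [12] and Liu [13], Fu et al. [8] proposed the MCD formula

$$\beta_k^{\rm MCD}=\frac{\|g_k\|^2}{\max\{-g_{k-1}^Td_{k-1},\ \mu_k|g_k^Td_{k-1}|\}}, \tag{3}$$

and proved global convergence under (2) for $\mu_k=k^\ell+1$ with $\ell>1$. A constant $\mu_k>1$ already gives sufficient descent, and the growth of $\mu_k$ enters their proof only through the convergence of an infinite product. It is therefore natural to ask how much growth the method itself needs, and what is gained by more.

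Throughout, $\{\mu_k\}_{k\ge2}$ is nondecreasing with $\mu_2>1$, and

$$P_1=1,\qquad P_k=\prod_{j=2}^k\Big(1-\frac1{\mu_j}\Big),\qquad S_k=\sum_{j=1}^kP_j^2. \tag{4}$$

Consider a minimizer near which the Hessian is positive definite and Hölder continuous. We prove that iterates staying near it have error $O(e^{-cS_k})$ for every choice of Wolfe steps. If $\delta<1/2$ and the Hessian at the minimizer is not a multiple of the identity, then some choice of strong Wolfe steps attains this bound, up to the constants. This leads to the three thresholds in the abstract. In particular, the restriction $\ell>1$ in [8] cannot be relaxed, although the slower growth $\mu_k=2k+1$ still gives global convergence.

The sufficiency of $\sum P_k^2=\infty$ follows from Zoutendijk's classical argument. Related conditions on products of the parameters were given by Hu and Storey [11], Dai and Yuan [4], and Dai [2], who also showed by an example that his condition is necessary in a certain sense for general CGMs. Powell [14] observed that, on a quadratic with circular level curves, the FR method retains a bad angle between $d_k$ and $-g_k$ once it has one.

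Our lower bound differs from these examples because the objective is given in advance and the method starts along $-g_1$. The bad angle has to be created from line search errors of size at most $1/\mu_{k+1}$.

No rate is given in [8]. With exact line searches, (3) is the FR formula. For that case, Das Gupta et al. [5] obtained an explicit bound on smooth strongly convex functions, with a contraction factor that tends to one. Under our additional assumption on the Hessian, the factor stays away from one for all Wolfe steps when $\sum1/\mu_k<\infty$.

The paper is arranged as follows. Sec. 2 gives the sufficient conditions for convergence. Sec. 3 proves the upper bound on the error, and Sec. 4 proves the lower bound and the thresholds. Sec. 5 treats the $q$-variant, and Sec. 6 gives examples. Conclusions are drawn in Sec. 7.

## 2. Method frame and global convergence

**Algorithm 1** (MCD method with a general safeguard). Given $x_1$, set $d_1=-g_1$. For $k=1,2,\dots$:

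1. If $g_k=0$, stop.
2. Choose any $\alpha_k>0$ satisfying (2), and set $x_{k+1}=x_k+\alpha_kd_k$.
3. Set $d_{k+1}=-g_{k+1}+\beta_{k+1}^{\rm MCD}d_k$.

A *run* is an infinite sequence generated by Algorithm 1. Thus $g_k\ne0$ along a run, and different choices in Step 2 give different runs. We use the normalized quantities

$$u_k=\frac{d_k}{-g_k^Td_k},\qquad \lambda_k=-\alpha_kg_k^Td_k,\qquad t_k=g_{k+1}^Tu_k,$$

$$m_k=\max\{1,\mu_{k+1}|t_k|\},\qquad \gamma_k=\frac1{m_k-t_k},\qquad \epsilon_k=\frac1{\mu_{k+1}-1}.$$

Then $g_k^Tu_k=-1$, $x_{k+1}=x_k+\lambda_ku_k$ and $1+\epsilon_k=P_k/P_{k+1}$. The conditions (2) become

$$f_k-f_{k+1}\ge\delta\lambda_k,\qquad t_k\ge-\sigma. \tag{5}$$

The first two lemmas use only (3) and the recursion for $d_k$. They hold for any sequence of nonzero vectors $g_k$.

**Lemma 2.1.** *For every $k$ we have $g_k^Td_k<0$ and*

$$u_{k+1}=\gamma_ku_k-(1+\gamma_kt_k)\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad \|u_{k+1}\|^2=\gamma_k^2\|u_k\|^2+\frac{1-\gamma_k^2t_k^2}{\|g_{k+1}\|^2}. \tag{6}$$

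*Moreover,*

$$0<\gamma_k\le1+\epsilon_k,\qquad |\gamma_kt_k|\le\epsilon_k,\qquad 1+\gamma_kt_k\ge\tfrac12. \tag{7}$$

*Proof.* Clearly $g_1^Td_1<0$. If $g_k^Td_k<0$, then (3) gives $d_{k+1}=-g_{k+1}+\|g_{k+1}\|^2u_k/m_k$. Since $|t_k|/m_k\le1/\mu_{k+1}<1$, we get

$$-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2(1-t_k/m_k)>0.$$

Dividing $d_{k+1}$ by this number gives the first identity in (6), because $m_k\gamma_k=1+\gamma_kt_k$. Taking squared norms gives the second.

Finally, $m_k\gamma_k=(1-t_k/m_k)^{-1}$ lies in $[\frac12,1+\epsilon_k]$. This gives (7), since $m_k\ge1$ and $|\gamma_kt_k|\le(1+\epsilon_k)/\mu_{k+1}=\epsilon_k$. ∎

**Lemma 2.2.** *Suppose that $\sum P_k=\infty$, that $\{g_k\}$ is bounded, and that $g_k/\|g_k\|\to v$. Then $d_k/\|d_k\|\to-v$.*

*Proof.* Put $\Gamma_k=\prod_{j<k}\gamma_j$, so that $\Gamma_k\le1/P_k$ by (7). Iterating (6) gives

$$-\frac{u_k}{\Gamma_k}=\sum_{j=1}^kc_j\frac{g_j}{\|g_j\|},\qquad c_1=\frac1{\|g_1\|},\qquad c_j=\frac{1+\gamma_{j-1}t_{j-1}}{\Gamma_j\|g_j\|}\ge\frac{P_j}{2\|g_j\|}\quad(j\ge2).$$

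The weights $c_j$ are positive and have infinite sum. Hence the corresponding weighted means of $g_j/\|g_j\|$ tend to $v$. Each mean is a positive multiple of $-d_k$. ∎

**Theorem 2.3.** *If $\sum P_k=\infty$, then the limit of every convergent run is stationary.*

*Proof.* Otherwise $g_k\to\bar g\ne0$, and Lemma 2.2 gives $d_k/\|d_k\|\to-\bar g/\|\bar g\|$. Divide the second condition in (2) by $\|d_k\|$ and pass to the limit. This gives $-\|\bar g\|\ge-\sigma\|\bar g\|$, which is false. ∎

For global convergence we use the hypotheses of [8].

**Assumption 2.4.** *The set $\Lambda=\{x\mid f(x)\le f_1\}$ is bounded, and $g$ is Lipschitz continuous with constant $L$ on a neighborhood of $\Lambda$.*

**Theorem 2.5.** *Under Assumption 2.4, every run satisfies*

$$\min_{j\le k}\|g_j\|^2\le\frac{L(f_1-\inf f)}{\delta(1-\sigma)\ln S_{k+1}}.$$

*In particular, $\liminf\|g_k\|=0$ if $\sum P_k^2=\infty$.*

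*Proof.* By (5),

$$1-\sigma\le1+t_j=(g_{j+1}-g_j)^Tu_j\le L\lambda_j\|u_j\|^2. \tag{8}$$

Let $G=\min_{j\le k}\|g_j\|^2$. For $j<k$, (6) and (7) give

$$P_{j+1}^2\|u_{j+1}\|^2\le P_j^2\|u_j\|^2+P_{j+1}^2/G.$$

Hence $\|u_j\|^2\le S_j/(GP_j^2)$ for $j\le k$. By (5) and (8),

$$f_1-\inf f\ge\delta\sum_{j=1}^k\lambda_j\ge\frac{\delta(1-\sigma)G}{L}\sum_{j=1}^k\frac{P_j^2}{S_j}.$$

It remains to use $P_j^2/S_j\ge P_{j+1}^2/S_j\ge\ln(S_{j+1}/S_j)$ and $S_1=1$. ∎

## 3. Convergence rate near a minimizer

The local analysis rests on the following assumption.

**Assumption 3.1.** *We have $g(x^*)=0$, and $f$ is twice continuously differentiable on a closed ball $B$ centered at $x^*$. With $A=\nabla^2f(x^*)$, there are $0<a\le L$, $H\ge0$ and $\nu\in(0,1]$ such that*

$$aI\preceq\nabla^2f(x)\preceq LI,\qquad\|\nabla^2f(x)-A\|\le H\|x-x^*\|^\nu\qquad(x\in B).$$

The positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$ in the lemmas, depend only on $f$, $B$, $\nu$, $\delta$, $\sigma$ and $\mu_2$. The constants $c_0$ and $C_0$ may also depend on the run and on $\{\mu_k\}$.

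For $x_k\in B$, put

$$e_k=x_k-x^*,\qquad F_k=2(f_k-f(x^*)),\qquad\omega_k=F_k^{\nu/2},\qquad\rho_k=\frac{F_k}{\|g_k\|^2},\qquad b_k=\lambda_k\|u_k\|^2,$$

$$X_k=F_k\|u_k\|^2,\qquad\Phi_k=X_k+e_k^Tu_k,\qquad Y_k=\Big(\Phi_k+1+\frac1{2a}\Big)^{1/2}.$$

For the linear CGM, $\Phi_k$ vanishes identically. This is equivalent to the formula of Hestenes and Stiefel [10] for $\|e_k\|^2-\|e_{k+1}\|^2$. Our proofs follow the defect $\Phi_k$ in that identity along a run. The next lemma shows that $Y_k$ is comparable to $\|g_k\|\|u_k\|$, the secant of the angle between $d_k$ and $-g_k$.

**Lemma 3.2.** *Let Assumption 3.1 hold. If $x_k\in B$, then*

$$F_k\asymp\|e_k\|^2\asymp\|g_k\|^2,\qquad X_k\ge\rho_k\asymp1,\qquad Y_k\ge1,\qquad Y_k^2\asymp X_k.$$

*If also $x_{k+1}\in B$, then $b_k\asymp1$ and*

$$\frac{F_k-F_{k+1}}{F_k}\asymp\frac1{Y_k^2}. \tag{9}$$

*Proof.* The Hessian bounds give $a\|e_k\|^2\le F_k\le L\|e_k\|^2$ and $a\|e_k\|\le\|g_k\|\le L\|e_k\|$. Since $\|g_k\|\|u_k\|\ge1$, we have $X_k\ge\rho_k\asymp1$. Also,

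$$|e_k^Tu_k|\le\sqrt{X_k/a}\le\frac{X_k}2+\frac1{2a}. \tag{10}$$

Thus $1+\frac12X_k\le Y_k^2\le\frac32X_k+1+\frac1a$, which proves the claims on $Y_k$.

If $x_{k+1}\in B$, then (8) holds and gives $b_k\ge(1-\sigma)/L$. By (5) and strong convexity,

$$2\delta\lambda_k\le F_k-F_{k+1}\le\lambda_k(2-ab_k).$$

Hence $b_k\le2/a$ and $F_k-F_{k+1}\asymp\lambda_k=b_kF_k/X_k$. ∎

**Lemma 3.3.** *Let Assumption 3.1 hold, and let $x_k,x_{k+1}\in B$. Then*

$$\Phi_{k+1}=\gamma_k^2\Phi_k+\gamma_k(1-\gamma_k)e_{k+1}^Tu_k+\gamma_kt_k\big[\gamma_kb_k-(1+\gamma_kt_k)\rho_{k+1}\big]+O(\omega_k), \tag{11}$$

*and the remainder is zero if $f$ is quadratic. Moreover, there is a constant $D>0$, independent of $k$ and of the run, such that*

$$|Y_{k+1}-\gamma_kY_k|\le D\big[\,|1-\gamma_k|+|\gamma_kt_k|+(\omega_k-\omega_{k+1})Y_k\big]. \tag{12}$$

*Proof.* We omit the index $k$ on $u,\lambda,b,t,\gamma,\omega$. By (7), both $\gamma$ and $|\gamma t|$ are at most $1+\epsilon_1$.

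Since $F_{k+1}<F_k$, we have $\|\nabla^2f-A\|=O(\omega)$ on the triangle with vertices $x^*,x_k,x_{k+1}$. Taylor's formula gives

$$1+t=\lambda u^TAu+O(\omega b),\qquad F_{k+1}=F_k-2\lambda+\lambda^2u^TAu+O(\omega\lambda b).$$

Therefore $F_{k+1}\|u\|^2=X_k-(1-t)b+O(\omega)$. Since $e_{k+1}^Tu=e_k^Tu+b$, we obtain

$$F_{k+1}\|u\|^2+e_{k+1}^Tu=\Phi_k+tb+O(\omega). \tag{13}$$

Both $e_{k+1}^Tg_{k+1}$ and $F_{k+1}$ equal $e_{k+1}^TAe_{k+1}+O(\omega\|e_{k+1}\|^2)$. Hence $e_{k+1}^Tg_{k+1}/\|g_{k+1}\|^2=\rho_{k+1}+O(\omega)$, and (6) yields

$$\Phi_{k+1}=\gamma^2F_{k+1}\|u\|^2+\gamma e_{k+1}^Tu-\gamma t(1+\gamma t)\rho_{k+1}+O(\omega).$$

Substituting (13) proves (11). All remainders vanish if $\nabla^2f\equiv A$.

Next, $|e_{k+1}^Tu|\le\sqrt{X_k/a}\le CY_k$. So (11) and the definition of $Y_k$ give

$$|Y_{k+1}^2-\gamma^2Y_k^2|\le C\big[\,|1-\gamma|(1+\gamma Y_k)+|\gamma t|+\omega\big].$$

Dividing by $Y_{k+1}+\gamma Y_k\ge1+\gamma Y_k$, we get

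$$|Y_{k+1}-\gamma Y_k|\le C\Big[|1-\gamma|+|\gamma t|+\frac{\omega}{1+\gamma Y_k}\Big].$$

If $\gamma<1/2$, the last fraction is at most $C|1-\gamma|$, because $\omega$ is bounded on $B$. If $\gamma\ge1/2$, it is at most $2\omega/Y_k$. By the concavity of $s\mapsto s^{\nu/2}$ and (9),

$$\omega_k-\omega_{k+1}\ge\frac\nu2\,\omega_k\,\frac{F_k-F_{k+1}}{F_k}\ge\frac{c\,\omega_k}{Y_k^2}.$$

Thus $\omega/Y_k\le C(\omega_k-\omega_{k+1})Y_k$, and (12) follows. ∎

The coefficient of $Y_k$ on the right of (12) telescopes. For this reason the nonquadratic part of $f$ has a bounded total effect, however slowly the run progresses.

**Theorem 3.4.** *Let Assumption 3.1 hold, and let a run satisfy $x_k\in B$ for all $k\ge K$. Then there are $c_0,C_0>0$ such that*

$$F_{k+1}\le(1-c_0P_k^2)F_k\quad\text{and}\quad F_k\le C_0e^{-c_0S_k}\qquad(k\ge K).$$

*Proof.* We first note that

$$\gamma_kY_k+D|1-\gamma_k|+D|\gamma_kt_k|\le(1+\epsilon_k)\max\{Y_k,D\}+2D\epsilon_k.$$

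Indeed, $|\gamma_kt_k|\le\epsilon_k$ by (7). If $\gamma_k\le1$, the first two terms form a convex combination of $Y_k$ and $D$. If $\gamma_k>1$, we use $\gamma_k\le1+\epsilon_k$.

The right side is at least $D$. With $Z_k=\max\{Y_k,D\}+2D$, inequality (12) therefore gives

$$Z_{k+1}\le\big[1+\epsilon_k+D(\omega_k-\omega_{k+1})\big]Z_k\le\frac{P_k}{P_{k+1}}\,e^{D(\omega_k-\omega_{k+1})}Z_k.$$

So $P_kZ_ke^{D\omega_k}$ is nonincreasing for $k\ge K$, and $P_kY_k$ is bounded. The first assertion now follows from (9). The second follows by multiplying these inequalities and using $S_k\le S_{k-1}+1$. ∎

## 4. Sharpness of the rate and of the thresholds

In this section Assumption 3.1 holds and $\delta<1/2$. Put

$$\bar t=\min\{\sigma,\tfrac12-\delta\},\qquad\hat t_k=\min\{\bar t,1/\mu_{k+1}\},\qquad U=\{x\in B\mid0<2(f(x)-f(x^*))\le\eta\},$$

where $\eta>0$ is small. We require $4D\eta^{\nu/2}\le1$, and the next lemma imposes a further restriction. It allows us to specify a run by its numbers $t_k$.

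**Lemma 4.1.** *Let $\eta$ be small enough. For every $x_1\in U$ and every sequence with $0<|t_k|\le\bar t$, there is a run in $U$ with these values of $t_k$. It satisfies the strong Wolfe conditions, and*

$$\lambda_k=\frac{1+t_k}{u_k^TAu_k}\big(1+O(\omega_k)\big). \tag{14}$$

*If $f$ is quadratic, then $U$ may be replaced by $\mathbb R^n\setminus\{x^*\}$ and the remainder is zero.*

*Proof.* Let $x_k\in U$, and consider $h(\lambda)=f(x_k+\lambda u_k)$ for $0\le\lambda\le2/(a\|u_k\|^2)$. Since $1/\|u_k\|\le\|g_k\|\le L\|e_k\|$, this segment lies within distance $(1+2L/a)\|e_k\|$ of $x^*$. It is therefore in $B$ when $\eta$ is small.

On this interval, $h''\ge a\|u_k\|^2$ and $h''=(1+O(\omega_k))u_k^TAu_k$. Hence $h'$ increases from $-1$ to at least $1$. It takes the value $t_k$ at a unique point $\lambda_k$, which satisfies (14). Integrating gives

$$f_k-f_{k+1}=\lambda_k\Big(\frac{1-t_k}2+O(\omega_k)\Big). \tag{15}$$

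Since $(1-\bar t)/2>\delta$ and $|t_k|\le\sigma$, the strong Wolfe conditions hold for small $\eta$. Also $g_{k+1}\ne0$, because $t_k\ne0$. Thus $x_{k+1}\in U$. For a quadratic, (14) and (15) are exact from any starting point. ∎

If $|t_k|\le1/\mu_{k+1}$, then $m_k=1$ and $\beta_{k+1}^{\rm MCD}=\beta_{k+1}^{\rm CD}$. In that case

$$\gamma_k=\frac1{1-t_k},\qquad\gamma_kt_k=\gamma_k-1. \tag{16}$$

We now show that such steps can turn the direction arbitrarily close to a right angle with the gradient.

**Lemma 4.2.** *Let $f(x)=\frac12(x-x^*)^TA(x-x^*)$ and $x_1=x^*+z$, where $z\neq0$ is not an eigenvector of $A$. Suppose that $\sum1/\mu_k=\infty$. For every $M>0$ there are $K$ and $t_1,\dots,t_{K-1}$, with $0<|t_k|\le\hat t_k$, for which $X_K>M$.*

*Proof.* Insert (16) and $e_{k+1}^Tu_k=\Phi_k-X_k+b_k$ into (11). This gives the exact recursion

$$\Phi_{k+1}=\frac{\Phi_k}{1-t_k}+\tau_k(X_k-\rho_{k+1}),\qquad\tau_k=\frac{t_k}{(1-t_k)^2}. \tag{17}$$

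We first choose $t_1$ so that $\Phi_2>0$. Since $u_1=-g_1/\|g_1\|^2$, we have $X_1=\rho_1$ and $\Phi_1=0$. Thus $\Phi_2=\tau_1(\rho_1-\rho_2)$.

Now $g_2=g_1-\alpha_1Ag_1$, where $\alpha_1=(1+t_1)\alpha^*$ and $\alpha^*=\|g_1\|^2/g_1^TAg_1$. Using $F_k=g_k^TA^{-1}g_k$, we find

$$\|g_2\|^2(\rho_1-\rho_2)=\alpha_1(\alpha_1V_2-2V_1),$$

where

$$V_1=\rho_1g_1^TAg_1-\|g_1\|^2,\qquad V_2=\rho_1\|Ag_1\|^2-g_1^TAg_1.$$

As $g_1=Az$ is not an eigenvector, the Cauchy–Schwarz inequality $\|g_1\|^4\le(g_1^TA^{-1}g_1)(g_1^TAg_1)$ is strict. Hence $V_1>0$. The sign of $\Phi_2$ is that of

$$t_1(\alpha^*V_2-2V_1)+t_1^2\alpha^*V_2.$$

If $\alpha^*V_2\ne2V_1$, this is positive for small $t_1$ of the appropriate sign. Otherwise it equals $2V_1t_1^2>0$. We may therefore fix $t_1$ with $0<|t_1|\le\hat t_1$ and $\Phi_2>0$.

For $k\ge2$, take $t_k=\min\{t_*,\hat t_k\}$, where $t_*>0$ is so small that $\tau_2M\le\Phi_2/2$. Then $\{\tau_k\}_{k\ge2}$ is positive and nonincreasing, and $\sum t_k=\infty$.

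Suppose that $X_k\le M$ for all $k\ge2$, and put $\Psi_k=\Phi_k-\tau_k(M-X_k)$. Then $\Psi_2>0$. By (17) and $\rho_{k+1}\le X_{k+1}$,

$$\Psi_{k+1}\ge\Phi_{k+1}-\tau_k(M-X_{k+1})\ge\frac{\Phi_k}{1-t_k}-\tau_k(M-X_k)\ge\frac{\Psi_k}{1-t_k}.$$

Hence $\Psi_k\to\infty$. But (10) gives $\Psi_k\le\Phi_k\le M+\sqrt{M/a}$, a contradiction. ∎

We return to a general $f$. Once the angle is large enough, overshooting steps increase its secant at the full rate allowed by (16).

**Lemma 4.3.** *There is a constant $M$ with the following property. Let a run lie in $U$, with $X_K>M$ and $0<t_k\le\hat t_k$ for all $k\ge K$. Put $Q_k=\prod_{j=K}^{k-1}(1-t_j)$. Then*

$$F_{k+1}\ge e^{-Q_k^2}F_k,\qquad\|x_{k+1}-x_k\|\le CQ_k\qquad(k\ge K).$$

*Proof.* Take $M$ so large that $X_K>M$ implies $Y_K\ge6D$, and put $W_k=Y_k-2D$. By (12) and (16),

$$W_{k+1}\ge\gamma_kW_k-D(\omega_k-\omega_{k+1})Y_k.$$

If $W_k\ge2D$, then $Y_k\le2W_k$. Since $\gamma_k\ge1$, it follows that

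$$W_{k+1}\ge\gamma_k\big[1-2D(\omega_k-\omega_{k+1})\big]W_k.$$

Every partial product of the bracketed factors is at least $1-2D\omega_K\ge1/2$. As $W_K\ge4D$, induction gives $W_k\ge W_K/(2Q_k)\ge2D$ for all $k\ge K$. Since $W_K\ge\frac23Y_K$, we obtain $Y_k\ge Y_K/(3Q_k)$.

After enlarging $M$, (9) therefore gives

$$\frac{F_k-F_{k+1}}{F_k}\le\frac{CQ_k^2}{Y_K^2}\le\frac{Q_k^2}2.$$

The first assertion follows from $1-s/2\ge e^{-s}$ on $[0,1]$. The second follows from $\|x_{k+1}-x_k\|=b_k\sqrt{F_k/X_k}\le C/Y_k$. ∎

**Theorem 4.4.** *Let Assumption 3.1 hold, let $\delta<1/2$, and let $z\ne0$ not be an eigenvector of $A$. For every sufficiently small $r>0$, there is a strong Wolfe run in $B$, starting at $x^*+rz$, with the following properties.*

*(i) There are $c_0,C_0>0$ such that $F_k\ge c_0e^{-C_0S_k}$ for all $k$.*

*(ii) If $\sum1/\mu_k=\infty$, then $|t_k|\le1/\mu_{k+1}$ for all $k$.*

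*(iii) If $\sum P_k<\infty$, then the run converges to a nonstationary point.*

*If $f$ is quadratic, a strong Wolfe run with these properties exists for every $r>0$.*

*Proof.* First let $\sum1/\mu_k<\infty$, so that $\inf P_k>0$ and $S_k$ is of order $k$. Take $t_k=\bar t$ for all $k$. The proof of Theorem 3.4 shows that $Y_k$, and hence $X_k$, is bounded. Since $\|g_{k+1}\|\ge\bar t/\|u_k\|$, we have

$$F_{k+1}\ge c\|g_{k+1}\|^2\ge c\,\bar t^{\,2}F_k/X_k.$$

This proves (i), while (ii) and (iii) are vacuous.

Now let $\sum1/\mu_k=\infty$. Take $M$ from Lemma 4.3. Apply Lemma 4.2 to the quadratic $\frac12(x-x^*)^TA(x-x^*)$, started at $x^*+z$, to obtain $K$ and $t_1,\dots,t_{K-1}$. Set $t_k=\hat t_k$ for $k\ge K$, and use Lemma 4.1 to form the corresponding run for $f$ from $x^*+rz$. Property (ii) holds by construction.

We claim that, for each $k\le K$, the quantities

$$e_k/r,\qquad g_k/r,\qquad F_k/r^2,\qquad ru_k$$

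converge as $r\to0$ to their counterparts in the quadratic run. For $k=1$ this is Taylor's formula. Suppose it holds for some $k<K$. Since $\omega_k\to0$, (14) gives the convergence of $\lambda_k/r^2$, and hence that of

$$e_{k+1}/r=e_k/r+(\lambda_k/r^2)(ru_k).$$

Taylor's formula then gives the convergence of $F_{k+1}/r^2$ and $g_{k+1}/r$. The latter limit is nonzero. Both runs have the same $t_k$ and $\gamma_k$, so (6) gives the convergence of $ru_{k+1}$. This proves the claim.

Consequently, $X_K=(F_K/r^2)\|ru_K\|^2>M$ for small $r$, and Lemma 4.3 applies. If $\mu_k\to\infty$, then $t_k=1/\mu_{k+1}$ for large $k$, so $Q_k/P_k$ is eventually constant. If $\mu_k$ is bounded, then $Q_k$ decays geometrically. In both cases $\sum_{j=K}^kQ_j^2\le C_0S_k$, which proves (i).

In both cases, $\sum P_k<\infty$ also implies $\sum Q_k<\infty$. The run then has finite length and converges in $B$. Since $S_k$ is bounded, (i) shows that the limit is not $x^*$, the only stationary point in $B$. This proves (iii).

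Finally, for a quadratic, dilation about $x^*$ maps runs to runs and preserves every $t_k$. This removes the restriction on $r$. ∎

Theorems 3.4 and 4.4 together give the worst-case rate $\exp(-\Theta(S_k))$. We can now state the thresholds. Each equivalence below concerns one fixed function.

**Theorem 4.5.** *Let $\delta<1/2$. Let $f$ have bounded level sets and a locally Lipschitz gradient. Suppose that Assumption 3.1 holds and that $A$ is not a multiple of the identity. Consider all runs on $f$, from all starting points.*

*(i) Every convergent run has a stationary limit if and only if $\sum P_k=\infty$.*

*(ii) Every run satisfies $\liminf\|g_k\|=0$ if and only if $\sum P_k^2=\infty$.*

*(iii) Every run that converges to $x^*$ does so R-linearly if and only if $\sum1/\mu_k<\infty$.*

*The same equivalences hold if only strong Wolfe runs are considered.*

*Proof.* The three conditions are sufficient by Theorems 2.3, 2.5 and 3.4, respectively. Some nonzero vector is not an eigenvector of $A$, so Theorem 4.4 applies. Its part (iii) gives necessity in (i). If $\sum P_k^2<\infty$, its part (i) gives a run in $B$ with $\inf F_k>0$, and hence with $\inf\|g_k\|>0$. This gives necessity in (ii).

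For (iii), suppose that $\sum1/\mu_k=\infty$. Put $\mu_k'=\max\{\mu_k,2k\}$, and define $P_k'$ and $S_k'$ as in (4). We claim that $\sum1/\mu_k'=\infty$. Otherwise, monotonicity would give $k/\mu_k'\to0$. Then $\mu_k'=\mu_k$ for large $k$, a contradiction.

It follows that $P_k'\to0$ and $S_k'=o(k)$. On the other hand,

$$(P_k')^2\ge\prod_{j=2}^k\Big(1-\frac1{2j}\Big)^2\ge\prod_{j=2}^k\Big(1-\frac1j\Big)=\frac1k,$$

so $S_k'\to\infty$.

Take the run of Theorem 4.4 for $\{\mu_k'\}$. It converges to $x^*$ by Theorem 3.4, and $F_k^{1/k}\to1$ by Theorem 4.4(i). Since $|t_k|\le1/\mu_{k+1}'\le1/\mu_{k+1}$, it is also a run for $\{\mu_k\}$. ∎

The runs used to prove necessity never activate the safeguard. They therefore also determine the line search accuracy that Fletcher's original method needs.

**Corollary 4.6.** *Let $f$ and $\delta$ be as in Theorem 4.5, and let $\sigma_k\in(0,\sigma]$ be nonincreasing. Consider the CD method with steps satisfying (2) and $|g_{k+1}^Td_k|\le\sigma_k|g_k^Td_k|$. Then the three equivalences of Theorem 4.5 hold with $\mu_{k+1}=1/\sigma_k$. In particular, for $\sigma_k=\min\{\sigma,\theta/k\}$ with $\theta>0$, all runs satisfy $\liminf\|g_k\|=0$ if and only if $\theta\le1/2$.*

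*Proof.* These CD runs are exactly the MCD runs with $|t_k|\le1/\mu_{k+1}$ for all $k$. They include every run used to prove necessity in Theorem 4.5. In the special case, $P_k$ is of order $k^{-\theta}$. ∎

**Remark 4.7.** Neither the restriction on $z$ nor that on $\delta$ can be dropped from Theorem 4.4. Let $f$ be quadratic. If $z$ is an eigenvector, then every $d_k$ is parallel to $g_k$, so $\|u_k\|=1/\|g_k\|$ and (9) gives linear convergence. If $\delta\ge1/2$, then (5) and the identity $f_k-f_{k+1}=\lambda_k(1-t_k)/2$ force $t_k\le0$. Hence $\gamma_k\le1$, and the proof of Theorem 2.5 applies with every $P_k$ replaced by $1$. In both cases the method converges for every $\{\mu_k\}$.

## 5. The $q$-variant of the modified conjugate-descent method

Let $x^{(i)}$ be the $i$th coordinate of $x$, and let $\mathbf e_i$ be the $i$th coordinate vector. The $q$-gradient used in [8] consists of Jackson difference quotients. For continuously differentiable $f$, its components can be written as

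$$\big(\nabla_qf(x)\big)_i=\int_0^1\partial_if\big(x-s(1-q_i)x^{(i)}\mathbf e_i\big)\,ds. \tag{18}$$

The $q$-MCD method of [8] replaces $g_k$ in (1) and (3) by $g_k^q=\nabla_{q_k}f(x_k)$, where $q_{1,i}\in(0,1)$ and $q_{k+1,i}=1-q_{k,i}/(k+1)^2$. Its line search includes the curvature condition

$$\nabla_qf(x_{k+1})^Td_k\ge\sigma(g_k^q)^Td_k. \tag{19}$$

We allow either $q=q_k$ or $q=q_{k+1}$ in (19). The next result shows that the linear convergence given by Theorem 3.4 for $\ell>1$ does not carry over to this variant.

**Theorem 5.1.** *Let $f$ be twice continuously differentiable near a stationary point $x^*\ne0$, with $A=\nabla^2f(x^*)$ positive definite. If $\sum P_k=\infty$, then every infinite sequence generated by the $q$-MCD method satisfies*

$$\limsup_{k\to\infty}k^2\|x_k-x^*\|>0.$$

*Proof.* Suppose that $k^2(x_k-x^*)\to0$. We have $k^2(1-q_{k,i})=q_{k-1,i}\to1$. Inserting $g(y)=A(y-x^*)+o(\|y-x^*\|)$ into (18), we obtain

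$$k^2g_k^q\to v,\qquad k^2\nabla_qf(x_{k+1})\to v,\qquad v_i=-\tfrac12A_{ii}(x^*)^{(i)},$$

for either choice of $q$. Here $v\ne0$, since $x^*\neq0$ and every $A_{ii}$ is positive.

Lemma 2.2, applied to the vectors $g_k^q$, gives $d_k/\|d_k\|\to-v/\|v\|$. Multiplying (19) by $k^2/\|d_k\|$ and passing to the limit gives $-\|v\|\ge-\sigma\|v\|$, a contradiction. ∎

## 6. Examples

**Example 6.1.** Let $\mu_k=pk^\ell+1$ with $p>0$ and $\ell\ge0$. Then

$$P_k=\prod_{j=2}^k\Big(1+\frac1{pj^\ell}\Big)^{-1}.$$

This product has a positive limit if $\ell>1$, is of order $k^{-1/p}$ if $\ell=1$, and decays faster than every power of $k$ if $\ell<1$. Table 1 lists the consequences under the hypotheses of Theorem 4.5.

*Table 1: Worst-case behavior of runs that stay near $x^*$.*

| Safeguard | Global convergence | Worst case |
|---|---|---|
| $\ell>1$ | yes | error $\exp(-\Theta(k))$ |
| $\ell=1,\ p>2$ | yes | error $\exp(-\Theta(k^{1-2/p}))$ |
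| $\ell=1,\ p=2$ | yes | error $k^{-\Theta(1)}$ |
| $\ell=1,\ 1\le p<2$ | no | gradients stay away from zero, and the run has no limit |
| $\ell=1,\ p<1$, or $\ell<1$ | no | the run converges to a nonstationary point |

**Example 6.2.** Consider the Rosenbrock function

$$f(x)=100\big(x^{(2)}-(x^{(1)})^2\big)^2+(1-x^{(1)})^2,$$

with $\delta=0.1$ and $\sigma=0.2$ as in [8]. At $x^*=(1,1)^T$, the Hessian

$$A=\begin{pmatrix}802&-400\\-400&200\end{pmatrix}$$

is positive definite, and $(1,0)^T$ is not an eigenvector.

For the value $\ell=1.1$ used in [8], every MCD run that converges to $x^*$ does so linearly, by Theorem 3.4. By Theorem 5.1, no infinite $q$-MCD sequence converges to $x^*$ linearly.

For $\ell=1$, that is $\mu_k=k+1$, we have $P_k=2/(k+1)$. For every small $r>0$, Theorem 4.4 gives a strong Wolfe run from $(1+r,1)^T$ with $\inf\|g_k\|>0$. Its line searches are asymptotically exact, since $|t_k|\le1/(k+2)$. Its steps tend to zero by Lemma 4.3, and yet it has no limit, by Theorem 2.3.

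## 7. Conclusions

For nondecreasing safeguards and under the hypotheses of Theorem 4.5, the sum $S_k$ acts as the effective number of MCD iterations in the worst case. Stationarity of limits, global convergence and linear convergence correspond exactly to $\sum P_k=\infty$, $\sum P_k^2=\infty$ and $\sum1/\mu_k<\infty$. The summability used in [8] to prove convergence is thus precisely the condition for guaranteed linear convergence.

The lower bounds concern the worst choice among the steps allowed by the Wolfe conditions, and do not assert that a particular line search code makes that choice. The dependence of the rate constants on the condition number of $A$ is not determined here.
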